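\documentclass{article}
\usepackage[margin=1.15in]{geometry}
\usepackage{times}
\usepackage[T1]{fontenc}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amssymb,amsthm,booktabs,tabularx}
\usepackage[round]{natbib}
\usepackage{hyperref}
\newcommand{\KL}{\operatorname{KL}}
\newcommand{\CE}{L_{\mathrm{CE}}}
\newcommand{\Shape}{L_{\mathrm{cond}}}
\newcommand{\logit}{\operatorname{logit}}
\newcommand{\Safe}{\mathcal S}
\newcommand{\Rinf}{\mathcal R_\infty}
\newcolumntype{Y}{>{\raggedright\arraybackslash}X}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}

\title{Learning by Removing Mass:\\A Calculus-Free Proof of the Task-Preserving Separation}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In task-preserving distillation, a student may not reduce the margin of the correct class over any competitor. Yuan and Tao showed that this constraint separates two goals. Full imitation of the teacher is blocked exactly when no incorrect class is more probable under the student than under the teacher. The teacher's distribution over the incorrect classes can nevertheless always be reached, at an explicit minimum cost in confidence.
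We give a simpler proof of the whole separation. A task-preserving change removes mass from incorrect classes and renormalizes. The identity that proves blocking, read in the opposite direction, shows that removing mass lowers KL provided that no reduced class ends below its target. This one rule gives both the converse of blocking and strict descent along the transfer path. The three derivative computations of the original proof disappear, as does its confidence schedule. The same identity also yields the best task-preserving imitation when the student is not blocked.
\end{abstract}
\noindent\textbf{Keywords:} knowledge distillation, margin preservation, three-point identity, rejection sampling.

\section{Introduction}\label{sec:intro}
A distilled student learns from a teacher's class probabilities \citep{hinton2015}. These contain a confidence in the correct class and a conditional distribution over the other classes \citep{zhao2022}. \citet{yuan2026} ask how much of this a student can learn without losing any margin. Their main result, stated as their Theorems~1 and~2, is an exact separation: full imitation can be blocked, while the conditional distribution always remains attainable.

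Their proof is elementary, but treats each claim by its own calculation. An algebraic identity gives the sufficient condition for blocking. The softmax gradient gives the converse. The transfer path couples an interpolation of conditional distributions with a confidence schedule. A second derivative computation checks the margins on this path, and a third, rearranged into a sum of squares, checks the conditional loss. This raises a question: \emph{How much of the separation follows from the blocking identity alone?}

\textbf{Our key observation is that the identity can be based at the new prediction as well as at the old one.} Based at the old prediction, it shows that removing mass from classes already below their targets increases KL. Based at the new prediction, it shows that removing mass from classes that remain at or above their targets decreases KL. Each conclusion needs only the signs of the terms.

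\textbf{Our contributions are:}
\textbf{One comparison for both theorems.} We prove the separation with its original hypotheses and all its conclusions. The only outside fact used about KL is Gibbs' inequality: it is positive between distinct distributions.
\textbf{A path that is safe by construction.} We cap the student's incorrect-class masses at a multiple of the teacher's and lower the cap. Margins cannot fall, and renormalization supplies the required confidence.
\textbf{Optimal predictions on the same curve.} As a supplement, we show that the capped predictions include the best partial transfer at each confidence budget and the best full imitation from any starting point.

Our subject is the separation. We do not revisit the training algorithm that \citet{yuan2026} build on it.

\section{Related work}\label{sec:related}
\noindent\textbf{Margin preservation.} Theorems~\ref{thm:block} and~\ref{thm:cost} are due to \citet{yuan2026}, whose proof is the only earlier one we know. Our arguments for sufficiency of blocking and for the cost threshold are theirs in different coordinates. We replace their converse and their construction and analysis of the path. \citet{wang2026} study a related constraint on margins between non-target tokens.

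\noindent\textbf{Three-point identities.} Equation~\eqref{eq:three} is the KL case of the Bregman three-point identity \citep{chen1993}. Using it with a sign condition to certify a minimizer is standard for information projections \citep{csiszar1975,csiszar2003}. We include its two-line proof.

\noindent\textbf{Rejection sampling.} Removing mass and renormalizing is rejection sampling \citep{vonneumann1951}, and the ratio $\Rinf$ below is the classical envelope constant. Capped distributions proportional to $\min(r,cq)$ are well known in approximate sampling \citep{tierney1994,grover2018,eikema2021}. \citet{eikema2022} show that their $f$-divergence from the target is monotone in the cap. \citet{verine2024} prove by Lagrangian duality that they are optimal under an acceptance budget. We borrow the curve from this literature, but use none of these results in the proofs.

\section{What may change and what must be kept}\label{sec:setup}
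\textbf{Predictions and losses.} We keep the notation of \citet{yuan2026}. There are $K\ge3$ classes, and the correct class $y$ is written first. The student and teacher are strictly positive distributions
\[
 p=(\rho,(1-\rho)r),\qquad t=(\tau,(1-\tau)q),
\]
where $r$ and $q$ are distributions on the incorrect classes. With $\KL(a\Vert b)=\sum_j a_j\log(a_j/b_j)$, the label, imitation and conditional losses are
\[
 \CE(p)=-\log\rho,\qquad L_T(p)=\KL(t\Vert p),\qquad \Shape(p)=\KL(q\Vert r).
\]
The margin over $j\ne y$ is $M_j(p)=\log(p_y/p_j)$. The task-preserving, or \emph{safe}, set $\Safe(p)$ consists of the positive distributions $p'$ for which $\Delta M_j=M_j(p')-M_j(p)\ge0$ for every $j\ne y$.

\textbf{Preservation as removal of mass.} For a positive weight vector $w$, write $|w|=\sum_jw_j$ and $\bar w=w/|w|$. Inequalities and minima of vectors are coordinatewise. Every prediction equals $\bar w$ for a unique $w$ with $w_y=\rho$. Normalization does not change ratios, so for $p'=\bar w$ with this scaling,
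\begin{equation}\label{eq:box}
 \Delta M_j=\log(p_j/w_j),\qquad\text{and hence}\qquad
 \bar w\in\Safe(p)\iff w\le p.
\end{equation}
It remains to understand how removing mass affects KL.

\section{When does removing mass help?}\label{sec:separation}
\subsection{One identity, read in two directions}
\begin{lemma}[Three-point identity and removal rule]\label{lem:rule}
Let $b$ be a positive distribution and $v,w$ positive vectors on the same finite set. Then
\begin{equation}\label{eq:three}
 \KL(b\Vert\bar w)-\KL(b\Vert\bar v)
 =\KL(\bar v\Vert\bar w)+\sum_j(b_j-\bar v_j)\log\frac{v_j}{w_j}.
\end{equation}
In particular, suppose that $v$ is obtained from $w$ by lowering some but not all coordinates, and that $\bar v_j\ge b_j$ at every lowered coordinate. Then $\KL(b\Vert\bar v)<\KL(b\Vert\bar w)$.
\end{lemma}
We call the second statement the \emph{removal rule} (Appendix~\ref{app:rule}). We apply it once with the full target $t$ and once with the conditional target $q$.

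\subsection{Why imitation stops}
A safe change can improve imitation only if some incorrect class has mass to spare.
\begin{theorem}[Blocking; \citealp{yuan2026}, Theorem 1]\label{thm:block}
The prediction $p$ is the unique minimizer of $L_T$ on $\Safe(p)$ if and only if $p_j\le t_j$ for every $j\ne y$. In that case, each $p'\in\Safe(p)$ satisfies
\begin{equation}\label{eq:block}
 L_T(p')-L_T(p)=\KL(p\Vert p')+\sum_{j\ne y}(t_j-p_j)\Delta M_j\ \ge\ \KL(p\Vert p').
\end{equation}
\end{theorem}
Equation~\eqref{eq:block} is Eq.~\eqref{eq:three} with $v=p$. The converse is the same equation with $w=p$: if $p_j>t_j$, lower $p_j$ to $t_j$ and renormalize (Appendix~\ref{app:block}).

\subsection{Why conditional learning continues, and what it costs}
Put $\logit(a)=\log[a/(1-a)]$, $\Rinf=\max_{j\ne y}q_j/r_j$ and $D_\infty(q\Vert r)=\log\Rinf$.
\begin{theorem}[Exact transfer; \citealp{yuan2026}, Theorem 2]\label{thm:cost}
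For $a\in(0,1)$,
\begin{equation}\label{eq:cost}
 (a,(1-a)q)\in\Safe(p)\iff \logit(a)-\logit(\rho)\ge D_\infty(q\Vert r).
\end{equation}
The least such $a$ is
\[
 a_{\min}=\frac{\rho\Rinf}{1-\rho+\rho\Rinf}<1.
\]
There is a continuous path from $p$ to $p^*=(a_{\min},(1-a_{\min})q)$ on which every margin is nondecreasing. When $r\ne q$, we have $a_{\min}>\rho$, and $\Shape$ falls strictly to zero along this path.
\end{theorem}
The path comes from capping $r$ at a multiple of $q$. For $c>0$, define
\begin{equation}\label{eq:curve}
 m(c)=\min(r,cq),\qquad
 P(c)=\frac{(\rho,(1-\rho)m(c))}{Z(c)},\qquad
 Z(c)=\rho+(1-\rho)|m(c)|.
\end{equation}
As $c$ decreases, the cap touches its first class at $c_+=\max_{j\ne y}r_j/q_j$ and its last at $c_-=\min_{j\ne y}r_j/q_j=1/\Rinf$. At that point the remaining incorrect-class mass is proportional to $q$, and transfer is complete (Appendix~\ref{app:cost}).

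\textbf{A worked example.} \citet{yuan2026} consider $p=(0.90,0.07,0.03)$ and $t=(0.40,0.25,0.35)$. Neither incorrect class exceeds the teacher, so imitation is blocked. Lowering the second weight from $0.07$ to $0.15/7$ produces the teacher's ratio $5{:}7$. Normalization gives their endpoint $p^*=(210,5,7)/222$.

\textbf{Lowering the cap further completes label fitting.} For $c\le c_-$ we have $P(c)=(1-\varepsilon,\varepsilon q)$, where $\varepsilon\to0$ as $c\to0$. These predictions are safe and have $\Shape=0$, while
\[
 \CE=-\log(1-\varepsilon)\to0,\qquad
 L_T=\tau\log\frac{\tau}{1-\varepsilon}+(1-\tau)\log\frac{1-\tau}{\varepsilon}\to\infty.
\]
This is the limiting form of the separation. Table~\ref{tab:compare} compares the two proofs step by step.

\begin{table}[htbp]
\centering
\caption{\textbf{Reusing the blocking identity removes the other calculations.}}\label{tab:compare}
\smallskip
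\begin{tabularx}{\linewidth}{@{}lYY@{}}
\toprule
Step & \citet{yuan2026} & This proof\\
\midrule
Blocking is sufficient & Three-point identity & The same identity\\
Blocking is necessary & Logit perturbation and softmax gradient & Removal rule\\
Cost threshold & Rearranged margin inequalities & The same, written $cq\le r$\\
Transfer path & Interpolation and confidence schedule & Lower one cap\\
Margins are monotone & Derivative of a log-ratio & Weights never rise\\
Conditional KL falls & Derivative, then a sum of squares & Removal rule\\
\bottomrule
\end{tabularx}
\end{table}

\subsection{What else lies on the curve?}
The next result is not needed for the separation. It shows that the simpler path is also optimal.
\begin{proposition}[Optimality of capping]\label{prop:opt}
\textup{(i)} For $c\in[c_-,c_+]$, the prediction $P(c)$ uniquely minimizes $\Shape$ among all $p'\in\Safe(p)$ with $p'_y\le P(c)_y$.

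\noindent\textup{(ii)} Exactly one $c_*>0$ satisfies $(1-\rho)c_*=(1-\tau)Z(c_*)$. For every $p'\in\Safe(p)$,
\[
 L_T(p')\ge L_T(P(c_*))+\KL(P(c_*)\Vert p'),
\]
so $P(c_*)$ uniquely minimizes $L_T$ on $\Safe(p)$.
\end{proposition}
Part~(i) recovers, without Lagrange multipliers, the finite-budget optimizer of \citet{yuan2026}. That optimizer is also the KL case of the one in \citet{verine2024}. Part~(ii) extends Theorem~\ref{thm:block} by locating the optimum when $p$ is not blocked. Both parts are proved in Appendix~\ref{app:opt}.

\section{Conclusion}
Task preservation lets a student remove mass from incorrect classes. This improves full imitation only when some incorrect class exceeds the teacher's probability. It can improve conditional matching whenever $r\ne q$, because the conditional target prescribes only proportions. Both facts can be read from the signs in one identity.

\subsection*{AI use statement}
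The proofs and text of this paper were produced by an AI system.

\subsubsection*{Reproducibility statement}
Appendix~\ref{app:main}, with Eq.~\eqref{eq:box}, is the complete proof of Theorems~\ref{thm:block} and~\ref{thm:cost}. Appendix~\ref{app:extra} is supplementary. No claim depends on numerical computation.

\appendix
\section{Proof of the separation}\label{app:main}
\subsection{Proof of Lemma~\ref{lem:rule}}\label{app:rule}
By the definition of KL,
\[
 \KL(b\Vert\bar w)-\KL(b\Vert\bar v)=\sum_jb_j\log\frac{v_j}{w_j}+\log\frac{|w|}{|v|}.
\]
Subtracting the case $b=\bar v$ gives Eq.~\eqref{eq:three}. Under the removal hypothesis, each summand in Eq.~\eqref{eq:three} is zero or a product of two nonpositive numbers. One coordinate changed and another did not, so $\bar v\ne\bar w$ and $\KL(\bar v\Vert\bar w)>0$.\qed

\subsection{Proof of Theorem~\ref{thm:block}}\label{app:block}
Write $p'=\bar w$ with $w_y=\rho$. By Eq.~\eqref{eq:box}, taking $b=t$ and $v=p$ in Eq.~\eqref{eq:three} gives the equality in Eq.~\eqref{eq:block}. If $p'$ is safe and $p_j\le t_j$ for all $j\ne y$, the sum is nonnegative. This gives the inequality, and $p$ is the unique minimizer.

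If instead $p_j>t_j$ for some $j\ne y$, let $v$ be $p$ with that coordinate lowered to $t_j$. Then $\bar v$ is safe by Eq.~\eqref{eq:box}, and $\bar v_j>t_j$ because $|v|<1$. The removal rule gives $L_T(\bar v)<L_T(p)$.\qed

\subsection{Proof of Theorem~\ref{thm:cost}}\label{app:cost}
\paragraph{The cost.}
The prediction $(a,(1-a)q)$ has weights $(\rho,(1-\rho)cq)$, where $\log c=\logit(\rho)-\logit(a)$. By Eq.~\eqref{eq:box}, it is safe exactly when $cq\le r$, that is, when $c\le1/\Rinf$. This is Eq.~\eqref{eq:cost}, and normalizing at $c=1/\Rinf$ gives $a_{\min}$. If $r\ne q$, some $q_j$ exceeds $r_j$, so $\Rinf>1$ and $a_{\min}>\rho$.

\paragraph{The path.}
Lower $c$ from $c_+$ to $c_-$ in Eq.~\eqref{eq:curve}. Then $P(c)$ moves continuously from $p$ to $p^*$. The weight of $y$ stays fixed and no other weight rises, so every margin is nondecreasing.

If $r\ne q$, then $c_-<c_+$. Take $c_-\le c<c'\le c_+$. Passing from $m(c')$ to $m(c)$ lowers a class with $r_j/q_j=c_+$ and leaves a class with $r_j/q_j=c_-$ unchanged. Every lowered coordinate ends at $cq_j$, and $|m(c)|\le c$, so its normalized value is at least $q_j$. The removal rule with $b=q$ gives $\Shape(P(c))<\Shape(P(c'))$. Finally, $\Shape(p^*)=0$.\qed

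\section{Proofs of the supplementary statements}\label{app:extra}
\subsection{Proof of Proposition~\ref{prop:opt}}\label{app:opt}
\paragraph{Partial transfer.}
Put $v=m(c)$. An admissible $p'$ has weights $(\rho,(1-\rho)x)$ with $x\le r$ and $|x|\ge|v|$. Let $w=|v|\bar x$, so that $w\le r$ and $|w|=|v|$. For each $j$, either $v_j=cq_j$, or $cq_j>v_j=r_j\ge w_j$. In both cases $(cq_j-v_j)\log(v_j/w_j)\ge0$. Therefore
\[
 \Shape(p')-\Shape(P(c))=\sum_{j\ne y}q_j\log\frac{v_j}{w_j}
 \ge\frac1c\sum_{j\ne y}v_j\log\frac{v_j}{w_j}
 =\frac{|v|}{c}\KL(\bar v\Vert\bar x)\ge0.
\]
Equality of the losses forces $x=\lambda v$ with $\lambda\ge1$. A class with $r_j/q_j=c_-$ has $v_j=r_j\ge x_j$, so $\lambda=1$.

\paragraph{Full imitation.}
The function $Z(c)/c=\rho/c+(1-\rho)\sum_{j\ne y}\min(r_j/c,q_j)$ is continuous and strictly decreasing from $\infty$ to $0$. Hence $c_*$ exists and is unique. Let $v=(\rho,(1-\rho)m(c_*))$. The equation for $c_*$ gives $v_j=\min(p_j,|v|t_j)$ for $j\ne y$.

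Write a safe $p'$ as $\bar w$ with $w_y=\rho$ and $w\le p$, and take $b=t$ in Eq.~\eqref{eq:three}. The summand at $y$ vanishes. For $j\ne y$, either $\bar v_j=t_j$, or $\bar v_j<t_j$ and $v_j=p_j\ge w_j$. Every summand is therefore nonnegative, which proves the inequality.\qed

\subsection{The original path, without derivatives}\label{app:original}
Theorem~\ref{thm:cost} asserts that a suitable path exists. Our argument also verifies the particular path of \citet{yuan2026}. For $s\in[0,1]$, it has conditional distribution $r(s)=(1-s)r+sq$ and correct-class log-odds $\logit(\rho)+\log(1-s+s\Rinf)$. Its weights are
\[
 \Bigl(\rho,\ (1-\rho)\bigl[(1-\theta)r+\theta q/\Rinf\bigr]\Bigr),
 \qquad \theta=\frac{s\Rinf}{1-s+s\Rinf}.
\]
Since $\theta$ increases with $s$ and $q/\Rinf\le r$, no weight rises, so no margin falls. For $s<s'$, take $b=q$, $v=r(s')$ and $w=r(s)$ in Eq.~\eqref{eq:three}. Each of the factors $q_j-r_j(s')$ and $\log(r_j(s')/r_j(s))$ is zero or has the sign of $q_j-r_j$. Hence
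\[
 \KL(q\Vert r(s))-\KL(q\Vert r(s'))\ge\KL(r(s')\Vert r(s)),
\]
which is positive when $r\ne q$.\qed

\end{document}
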